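# Sharp Thresholds for Mode Collapse in Random Walk Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational diffusion autoencoder is trained to imitate a simple Markov chain: add Gaussian noise with the local covariance of the latent data, then move to the nearest data point. This chain is meant to equilibrate to the uniform distribution. We ask how small its steps may be. For $n$ independent samples from any smooth positive density on any smooth closed latent curve, the critical step size is $n^{-6/7}$. Above this scale the stationary distribution becomes uniform. At this scale it converges to the invariant measure of a diffusion in a Brownian potential, which we compute explicitly. Below it, the distribution collapses to one random point, even when each step reaches polynomially many data points. If the local covariance is known exactly rather than estimated, the same transition occurs at $n^{-14/15}$.

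**Keywords:** generative models, manifold learning, mode collapse, random walk in random environment

## 1 Introduction

Most generative models draw a latent point from a fixed prior. The variational diffusion autoencoder (VDAE) of Li, Lindenbaum, Cheng and Cloninger [11] instead runs a random walk on a diffusion map embedding of the data. The aim is to remove the topological mismatch between prior and data, and with it a cause of mode collapse. The role of the prior passes to the stationary distribution of the walk, which in the experiments of [11] appears uniform.

The justification for uniformity comes from diffusion maps [4], whose walk is reversible. The training objective of [11] specifies a different walk, in which a Gaussian proposal is *rounded* to the nearest sample. That walk is in general not reversible. Small steps keep its proposals near the manifold, so it is natural to ask how small they can be before uniformity is lost.

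One might expect it to suffice that each step reaches many samples. We show that this is false, and find the correct condition for closed curves. Closed curves underlie the loop, circle and rotating object datasets of [11].

**Our contributions:** **1)** We locate the transition from uniform sampling to total collapse at step size $n^{-6/7}$. **2)** We find the limiting distribution above, at and below the transition. **3)** We isolate the cost of estimating the covariance: with the population covariance, the transition moves to $n^{-14/15}$.

## 2 Background

**The VDAE walk.** Let $\Sigma_*(z)$ be the covariance of the latent samples within distance $\delta$ of $z$. The divergence term of the VDAE objective [11, Eq. (7)] fits the proposal covariance to $\alpha\Sigma_*(z)$, where $\alpha>0$ is a parameter. The reconstruction term [11, Eq. (6)] trains the decoder to return the data point whose embedding is nearest to the proposal. We study the chain obtained when both targets are met exactly, with the whole dataset as the batch and a fixed encoder.

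**Diffusion in a potential.** Let $\mathbb T=\mathbb R/\mathbb Z$. Extend $F\in C[0,1]$ with $F(0)=0$ to the line by $F(t+1)=F(t)+F(1)$. The diffusion on $\mathbb T$ with generator $f\mapsto\frac12e^{-F}(e^Ff')'$ has the invariant probability measure
$$\Pi[F](dt)\ \propto\ \Big(\int_t^{t+1}e^{F(t)-F(s)}\,ds\Big)dt.\tag{1}$$
This formula is classical; see [5, 13]. For Brownian $F$, the process is a periodic version of Brox's diffusion [3], the continuous analogue of Sinai's walk [15].

## 3 Motivation and related work

For the walks used in diffusion maps, the stationary distribution is explicit in terms of kernel density estimates. It is consistent once each neighborhood contains many more than $\log n$ points. Non-reversible walks on samples have been analyzed through convergence of their generators, by Ting, Huang and Jordan [16] and by Hashimoto, Sun and Jaakkola [9]. The latter obtain stationary limits for directed neighborhood graphs of radius $\gg(\log n/n)^{1/(d+2)}$ in dimension $d$. These works do not treat rounding, and they give sufficient conditions only. Trapping of a different nearest neighbor walk is studied in [1].

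Our mechanism is Sinai's localization [15]. Bolthausen and Goldsheid [2] showed that it is typical of recurrent one-dimensional walks with bounded jumps in an i.i.d. environment, apart from a martingale-like exception. Weak disorder limits of Sinai's walk appear in [14, 7]. Giusfredi, Avena and Politi [8] study stationary mass profiles under Sinai disorder of tunable strength, including a critical scaling. The idea that asymmetric rounding can drive a current is familiar from Brownian ratchets [13].

In those works the disorder is part of the model. Here it must be extracted from the sample. The VDAE walk is very close to the martingale exception, the leading terms of its potential cancel, and the problem is to find the first term that survives.

## 4 Method

### 4.1 The sampling procedure

Scale the latent curve to have length one, and parametrize it by a smooth unit speed embedding $\gamma:\mathbb T\to\mathbb R^D$. Let $t_1,\dots,t_n$ be independent with a smooth density $\rho>0$, and put $z_i=\gamma(t_i)$. From $z_i$ the walk moves to the sample point nearest to
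$$z_i+C_i^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I_D),\qquad C_i=\alpha\Sigma_i,$$
with ties broken by any fixed rule. We fix $\alpha$ and consider two choices of $\Sigma_i$.

- **(E) Empirical**, as in [11]: the covariance of the uniform distribution on the samples in the Euclidean ball $\bar B(z_i,\delta)$.
- **(P) Population**: the covariance of the sampling distribution conditioned on that ball.

In both cases a step has standard deviation close to $\sigma:=\delta\sqrt{\alpha/3}$. Put $k=n\sigma$ and $L=1/\sigma$. Throughout, we assume that
$$k\text{ and }L\text{ grow faster than every power of }\log n.\tag{2}$$
This includes $\sigma=n^{-\vartheta}$ for all $0<\vartheta<1$. Let $\pi_n$ be any stationary distribution of the walk, viewed as a random measure on $\mathbb T$.

### 4.2 The potential

Use the coordinate $x=t/\sigma$, and lift the sample to an increasing sequence with $x_{i+n}=x_i+L$. Its intensity is $\lambda(x)=k\rho(\sigma x)$. Let $R(w)$ be the point $x_i$ nearest to $w\in\mathbb R$. We call $R^{-1}(x_i)$ the *cell* of $x_i$.

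The *rounding error* is $b(w)=R(w)-w$. It has slope $-1$ and jumps from $-g/2$ to $g/2$ at the middle of a gap of length $g$. Hence its even powers are Lipschitz, and
$$(b^2)'=-2b,\qquad (b^4)'=-4b^3.\tag{3}$$

Let $r=\delta/\sigma=\sqrt{3/\alpha}$. The *variance error* is $\zeta=0$ in case (P). In case (E) it is
$$\zeta(w)=\alpha\operatorname{Var}\{x_j:|x_j-R(w)|\le r\}-1.$$
Its linearization involves the mean zero window $\chi(y)=\frac{\alpha y^2-1}{2r}\mathbf 1_{|y|\le r}$.

Let $\varphi_s$ be the centered Gaussian density of variance $s$. Define $\Gamma_s$ by its Fourier transform,
$$\int\Gamma_s(y)e^{-i\omega y}dy=\frac{\omega^2e^{-s\omega^2/2}}{1-e^{-\omega^2/2}},$$
and put $\Gamma=\Gamma_1$ and
$$K(y;b,\zeta)=\int_{-\infty}^y\big[\Gamma(z)-\Gamma_{1+\zeta}(z-b)\big]dz.$$
The *potential* is $V(x)=\int_0^xv$, where $v$ is the small solution of
$$v(w)=\int K\big(y;b(w),\zeta(w)\big)\exp\Big(-\int_w^{w+y}v\Big)dy.\tag{4}$$
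By Lemmas 1 and 2 in the Appendix, this solution exists with probability tending to one; otherwise set $v=0$. We write $F_n(t)=V(Lt)$.

### 4.3 Where the exponents come from

The following count is informal. The first approximation to $v$ is $2b$, which is a derivative by (3) and so does not accumulate. Quadratic terms come next. Since $v$ changes sign under reflection, such a term pairs two fluctuating fields through an odd kernel. Pairing a field with itself then gives zero, so two *different* fields are needed.

Averaged over one step, the fields $\zeta$, $b^2$ and $b^4$ fluctuate by $k^{-1/2}$, $k^{-5/2}$ and $k^{-9/2}$. The leading pair is $(\zeta,b^2)$ in case (E) and $(b^4,b^2)$ in case (P). Summing over $L$ nearly independent intervals gives potentials of size $k^{-3}\sqrt L$ and $k^{-7}\sqrt L$.

## 5 Theory

Define an exponent $a$ and a constant $c_*>0$ by
$$\text{(E)}\quad a=3,\ \ c_*^2=\tfrac58\|\chi*\Gamma'\|_{L^2}^2;\qquad\quad\text{(P)}\quad a=7,\ \ c_*^2=\tfrac{271}{64}\|\Gamma'''\|_{L^2}^2.$$
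With $W$ a standard Brownian motion, put
$$\beta_n=c_*\,n^{-a}\sigma^{-a-1/2},\qquad B(t)=\int_0^t\rho^{-a}\,dW\quad(0\le t\le1),$$
and extend $B$ as in Section 2. Measures carry the weak topology. All three theorems are proved in Appendix A.3.

**Theorem 1.** *Assume (2).*

1. *If $\beta_n\to0$, then $\pi_n$ converges in probability to the uniform distribution.*
2. *If $\beta_n\to\beta\in(0,\infty)$, then $\pi_n$ converges in law to $\Pi[\beta B]$, which is almost surely not uniform.*
3. *If $\beta_n\to\infty$, then $\pi_n$ converges in law to the point mass at $t^*$, the almost surely unique maximizer on $\mathbb T$ of*
$$M(t)=\max_{t\le s\le t+1}\big(B(t)-B(s)\big).$$
*Moreover, there are sample-dependent points $t_n^*$ such that, for every $r_0>0$,*
$$\lim_{c\downarrow0}\liminf_{n\to\infty}\mathbb P\Big(\pi_n\{t:\operatorname{dist}(t,t_n^*)>r_0\}\le e^{-c\beta_n}\Big)=1.$$

Passing to subsequences, we see that under (2) the sampler is asymptotically uniform **if and only if** $n^{6/7}\sigma\to\infty$ in case (E), and **if and only if** $n^{14/15}\sigma\to\infty$ in case (P).

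For example, let $\sigma=n^{-9/10}$, so that a step reaches about $n^{1/10}$ points. With the population covariance the walk becomes uniform. With the empirical covariance, all but an exponentially small fraction of its mass, at rate $n^{3/20}$, lies near one point. This happens even for uniform data on a round circle. The shape of the curve does not enter any of the limits.

Theorem 1 rests on two results. The first shows that $F_n$ governs the stationary distribution. Let $s_i=\sigma^{-2}\gamma'(t_i)^\top C_i\gamma'(t_i)$. Let $\tilde\pi_n$ be obtained from $\pi_n$ by replacing the atom at $t_i$ with $\mathcal N(t_i,\sigma^2s_i)$ modulo one.

**Theorem 2.** *Under (2), $\ \sup_{\mathbb T}\big|d\tilde\pi_n/d\Pi[F_n]-1\big|\to0$ in probability.*

The proof converts stationarity into a first order equation with a small nonlocal term. Equation (4) supplies a positive solution of the adjoint equation, which serves as an integrating factor. This adapts the use of special solutions for equations with small delays [6].

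**Theorem 3.** *Assume (2). If $\beta_n\to0$, then $\sup_{[0,1]}|F_n|\to0$ in probability. If $\liminf\beta_n>0$, then $F_n/\beta_n$ converges in law to $B$ in $C[0,1]$.*

The proof makes Section 4.3 rigorous. The numbers $5/8$ and $271/64$ come from covariance determinants of powers of an exponential gap.

## 6 Discussion

Matching the topology of the data does not by itself prevent mode collapse. Rounding to a finite sample creates a random potential, and estimating the covariance from that sample strengthens it by a factor of order $(n\sigma)^4$.

The results concern the chain that the VDAE objective targets. They do not cover trained networks, minibatches, or the exclusion of the current point in Algorithm 1 of [11]. They are consistent with the experiments there, which use large steps. The proof is one-dimensional, and we leave the threshold for higher dimensional manifolds open.

## A Appendix

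### A.1 Estimates on the sample and the kernel

Constants may depend on $\gamma,\rho,\alpha,D$. Put $\ell=\log^2n$ and $\epsilon=k^{-1/2}+\sigma$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if for some $C$ the bound $|X|\le(\log n)^CY$ holds at all positions simultaneously, outside an event whose probability decays faster than every power of $n$. Such bounds pass from a Poisson sample of mean size $n$ to our sample, because conditioning on the size being $n$ multiplies probabilities by $O(\sqrt n)$.

Define the measures
$$\nu_0=\sum_i\delta_{x_i},\qquad\nu_3=b^2dx,\qquad\nu_5=b^4dx.$$
A half-open gap of length $g$ has $\nu_p$-mass $c_pg^p$, where $(c_0,c_3,c_5)=(1,\frac1{12},\frac1{80})$. Set
$$m_p(x)=c_p\,p!\,\lambda(x)^{1-p},\qquad Y_p(\tau)=c_p(\tau^p-p!\,\tau).$$
For a standard exponential $\tau$ the $Y_p$ are centered, and $\mathbb E\tau^j=j!$ gives
$$\mathbb EY_0^2=1,\quad\mathbb EY_0Y_3=-1,\quad\mathbb EY_3^2=\tfrac72,\quad\mathbb EY_3Y_5=36,\quad\mathbb EY_5^2=\tfrac{1089}2.\tag{5}$$
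A *test function at $x$* is a function whose supremum norm and total variation on every interval $[y,y+1]$ are at most $e^{-|y-x|}$.

**Lemma 1.** *(a) All gaps are $\prec1/k$. An interval of length $s$ contains $\prec1+ks$ points.*

*(b) Simultaneously for all $x$ and all test functions $h$ at $x$,*
$$\int h\,d\nu_p-m_p(x)\int h\ \prec\ k^{1-p}\epsilon.$$

*(c) In case (E), $\zeta=\lambda^{-1}\chi*\nu_0+O_\prec(\epsilon^2)$ and $\zeta\prec\epsilon$.*

*Parts (a) and (b) also hold on $[-2L,2L]$ for the Poisson process of intensity $\lambda$ on $\mathbb R$.*

*Proof.* It suffices to prove (a) and (b) for Poisson samples. Part (a) follows from Poisson tail bounds.

The variables $\tau_i=\int_{x_i}^{x_{i+1}}\lambda$, counted from a fixed position, are independent standard exponentials. For an interval $I\subset[x-\ell,x+\ell]$,
$$\nu_p(I)-m_p(x)|I|=\lambda(x)^{-p}\sum_{x_i\in I}Y_p(\tau_i)+O_\prec(k^{-p}+\sigma k^{1-p}).$$
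Truncation at $\tau_i\le\ell$, Hoeffding's inequality and a union bound show that every sum of $j$ consecutive terms is $\prec\sqrt j$. Integration by parts gives (b). The region $|y-x|>\ell$ is negligible.

For (c), let $S_j=\sum(x_l-x_i)^j$, summed over $|x_l-x_i|\le r$. By (b), $S_0=2r\lambda(1+O_\prec(\epsilon))$, $S_1\prec k\epsilon$, and $\alpha S_2-S_0=2r\,\chi*\nu_0(x_i)\prec k\epsilon$. Substitute these in
$$\zeta(x_i)=(\alpha S_2-S_0)/S_0-\alpha S_1^2/S_0^2.$$
By (a), $\lambda^{-1}\chi*\nu_0$ varies by $O_\prec(1/k)$ over a cell. ∎

The Fourier transform of $\Gamma_s$ is holomorphic for $|\operatorname{Im}\omega|<\sqrt{2\pi}$ and has Gaussian decay along horizontal lines. Shifting the contour gives $|\Gamma_s^{(j)}(y)|\le C_je^{-2|y|}$ for $s\in[\frac12,2]$. The function $\Gamma_s$ is even, and
$$\int\Gamma_s=2,\qquad\partial_s\Gamma_s=\tfrac12\Gamma_s'',\qquad\Gamma_s=\Gamma*\varphi_s-\varphi_s''.\tag{6}$$
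Consequently, for $|b|,|\zeta|\le\frac12$,
$$K(y;b,\zeta)=\int_0^b\Gamma(y-z)\,dz-\frac12\int_0^\zeta\Gamma_{1+s}'(y-b)\,ds.\tag{7}$$
In particular $|K|\le C(|b|+|\zeta|)e^{-2|y|}$, $\int K\,dy=2b$, and $K(-y;-b,\zeta)=-K(y;b,\zeta)$.

**Lemma 2.** *If $|\kappa(w,y)|\le\frac18e^{-2|y|}$, the equation*
$$v(w)=\int\kappa(w,y)\exp\Big(-\int_w^{w+y}v\Big)dy$$
*has a unique solution with $\|v\|_\infty\le\frac12$. If two such kernels differ by at most $\Delta(w)e^{-2|y|}$, their solutions differ pointwise by at most $C(\Delta+e^{-|\cdot|}*\Delta)$.*

*Proof.* For $\|v\|_\infty\le\frac12$ the right side is bounded by $\frac16$. Replacing $v$ by another such function $\tilde v$ changes it by at most $\frac18e^{-3|\cdot|/2}*|v-\tilde v|$. The map is therefore a contraction. For two kernels,
$$|v-\tilde v|\le\tfrac43\Delta+\tfrac18e^{-3|\cdot|/2}*|v-\tilde v|.$$
Iterate, using $e^{-3|\cdot|/2}*e^{-|\cdot|}\le4e^{-|\cdot|}$. ∎

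By uniqueness, a kernel that is $L$-periodic in $w$ gives an $L$-periodic solution.

### A.2 Results in [10] and [12]

**Unique maxima** [10, Lemma 2.6]. Let $X$ be a continuous Gaussian process on a $\sigma$-compact metric space, with $\operatorname{Var}(X_s-X_t)>0$ for $s\ne t$. Almost surely, $X$ does not attain its supremum at two distinct points.

**Invariance principle** [12]. Let $X_{n,1},\dots,X_{n,N_n}$ be independent, centered, and bounded by constants tending uniformly to zero. Suppose $\sum_{i\le N_nt}\operatorname{Var}X_{n,i}\to s^2t$ for each $t\in[0,1]$. Then the interpolated partial sums converge in law to $sW$ in $C[0,1]$.

### A.3 Proofs

#### Proof of Theorem 2

**Step 1: one move on the curve.** Rescale the curve to $\bar\gamma(x)=\gamma(\sigma x)/\sigma$. Its curvature is $O(\sigma)$, and its chords are uniformly comparable to the corresponding shorter arcs.

Fix $i$, translate so that $x_i=0$ and $\bar\gamma(0)=0$, and let $T=\bar\gamma'(0)$. Then $\langle\bar\gamma'(x),T\rangle=1+O(\sigma^2x^2)$, and the component of $\bar\gamma'(x)$ orthogonal to $T$ is $O(\sigma|x|)$. Points of the curve in the ball of radius $r$ thus have normal component $O(\sigma)$. So the rescaled noise is $GT+N$, with $G\sim\mathcal N(0,s_i)$, $N\perp T$ and $|N|\le C\sigma|\xi|$.

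Put $J=1+|\xi|$. The selected sample point has a lift $x_j$ with $|x_j|\le CJ$, since it is no farther from the proposal than the origin is. For $|x|\le CJ+1$,
$$\frac d{dx}\,\tfrac12|GT+N-\bar\gamma(x)|^2=x-G+O(\sigma^2J^3).$$
Integrate from $x_j$ to each of $x_{j\pm1}$ and use minimality. This shows that $G$ lies within $C\sigma^2J^3$ of the cell of $x_j$. Hence the move is $x_i\mapsto R(x_i+G^*)$, where $|G^*-G|\le C\sigma^2J^3$ and $|G^*|\le CJ$.

Step 2 shows that $s_i\in[\frac12,2]$. Given this,
$$\mathbb P_\xi(y\text{ lies between }G\text{ and }G^*)\le C\sigma^2e^{-3|y|}.\tag{8}$$
Indeed, on the shell $l-1\le|\xi|<l$ the event forces $|y|\le Cl$ and $|G-y|\le C\sigma^2l^3$. Its probability there is at most $C\sigma^2l^{D+2}e^{-(l-1)^2/2}$, and we sum over $l\ge|y|/C$.

**Step 2: the true variance.** Let $\zeta^*=s_i-1$ on the cell of $x_i$. The ball about $\bar\gamma(x_i)$ cuts out an arc with endpoints $x_i\pm r+O(\sigma^2)$. On this arc the tangential coordinate is $x-x_i+O(\sigma^2)$.

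In case (P), the linear term of the density is odd about $x_i$, so $\zeta^*=O(\sigma^2)$. In case (E), the ball contains at least $ck$ points, and
$$|\zeta^*-\zeta|(x_i)\le C\sigma^2+CN_i/k,\qquad N_i=\#\{j:r<|x_j-x_i|\le r+C\sigma^2\}.$$
Here $N_i\prec1+k\sigma^2$ and $\mathbb E\sum_{i=1}^nN_i\le Cnk\sigma^2=Ck^2\sigma$. Cells have length $\prec1/k$. Therefore, in both cases,
$$\zeta^*\prec\epsilon,\qquad\int_0^L|\zeta^*-\zeta|\to0\ \text{ in probability}.\tag{9}$$
The arcs for consecutive centers differ by intervals of length $\prec1/k$, which contain $\prec1$ points. Thus $s_{i+1}-s_i\prec1/k$, and $\zeta^*$ has variation $\prec1$ on unit intervals.

**Step 3: a first order equation.** Extend the stationary weights $\pi_i$ and the lifted moves periodically. The weights are invariant for the lifted chain. The rescaled density of $\tilde\pi_n$ is $q(x)=\sum_i\pi_i\varphi_{s_i}(x-x_i)$. Define
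$$\Phi_x(w)=\int_{-\infty}^{x-R(w)}\Gamma_{1+\zeta^*(w)},\qquad\mathcal E(x)=\sum_i\pi_i\,\mathbb E_\xi\big[\Phi_x(x_i+G_i^*)-\Phi_x(x_i+G_i)\big].$$
The function $\Phi_x$ is constant on cells. By Step 2, its variation on $[y,y+1]$ is $\prec e^{-2|x-y|}$. So (8) gives
$$\mathcal E(x)\prec\sigma^2\sum_i\pi_ie^{-2|x-x_i|}\le C\sigma^2(e^{-2|\cdot|}*q)(x).\tag{10}$$
Apply (6), and then stationarity to the function $\partial_x\Phi_x$:
$$(\Gamma*q-q'')(x)=\sum_i\pi_i\Gamma_{s_i}(x-x_i)=\int\partial_x\Phi_x(w)\,q(w)\,dw+\mathcal E'(x).$$
Integrating once, we get a constant $c$ such that
$$q'(x)=\int\kappa^*(w,x-w)q(w)\,dw+c,\tag{11}$$
where
$$\kappa^*(w,y)=K\big(y;b(w),\zeta^*(w)\big)-e^{-2|y|}\frac{\mathcal E(w+y)}{(e^{-2|\cdot|}*q)(w+y)}.$$
By (9) and (10), $\kappa^*\prec\epsilon e^{-2|y|}$. Let $v^*$ be the corresponding solution from Lemma 2, and $V^*$ its primitive. The kernel $\kappa^*$ differs from that of (4) by at most $(C|\zeta^*-\zeta|+O_\prec(\sigma^2))e^{-2|y|}$. Hence
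$$\int_0^L|v^*-v|\to0\quad\text{in probability}.\tag{12}$$

**Step 4: the integrating factor.** The function $\theta=e^{-V^*}$ satisfies $-\theta'(w)=\int\kappa^*(w,x-w)\theta(x)\,dx$. Set
$$I(y)=\theta(y)q(y)+\iint\kappa^*(w,x-w)\theta(x)q(w)\,(\mathbf 1_{w<y}-\mathbf 1_{x<y})\,dx\,dw.$$
Differentiating and using (11) gives $I'=c\theta$. The integrand vanishes unless $y$ lies between $w$ and $x$, and $\theta(x)/\theta(y)\le e^{|x-y|/2}$. So the periodic function $\bar q=I/\theta$ satisfies
$$\bar q'-v^*\bar q=c,\qquad\bar q-q\prec\epsilon\,e^{-2|\cdot|}*q.$$

The periodic functions $f$ with $f'-v^*f$ constant form a one-dimensional space. Indeed, if $f(0)=0$, integrating $(\theta f)'$ over a period forces the constant, and then $f$, to vanish. This space contains
$$Q(x)=\int_0^Le^{V^*(x)-V^*(x+y)}dy.$$
Thus $\bar q=c'Q$ for a constant $c'$. Since $|(\log Q)'|\le1$, we obtain $q/Q-c'\prec\epsilon\max(q/Q)$. It follows that $q=c'Q\,(1+O_\prec(\epsilon))$. Normalize, and use (12) to replace $V^*$ by $V$. ∎

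#### Proof of Theorem 3

**Step 1: a first bound.** Write $v=2b+v_1$. By (3), (4) and $\int K\,dy=2b$,
$$\begin{aligned}v_1(w)&=\int K\big(y;b(w),\zeta(w)\big)\big(e^{V(w)-V(w+y)}-1\big)dy,\\ V(w)-V(w+y)&=b^2(w+y)-b^2(w)-\int_w^{w+y}v_1.\end{aligned}\tag{13}$$
The exponent is at most $|y|/2$ in absolute value. So $\|v_1\|_\infty\prec\epsilon(k^{-2}+\|v_1\|_\infty)$, and therefore
$$v_1\prec\epsilon k^{-2}.\tag{14}$$
If $\sigma>k^{-2}$, this gives $\sup_{[0,L]}|V|\prec\epsilon$, while $\beta_n\le c_*k^{-2}$. That proves the theorem in this range. From now on we assume $\sigma\le k^{-2}$, so that $\epsilon\le2k^{-1/2}$.

**Step 2: negligible terms.** Write $f_1\equiv f_2$ if
$$\sup_{0\le y\le L}\Big|\int_0^y(f_1-f_2)\Big|\prec k^{-1}+k^{-a-1/2}\sqrt L.$$
Let $\Omega_x=\{x_i-x\}\cap[-\ell,\ell]$. Call a random function $f$ *antisymmetric* if
$$f(x)=\mathcal F_x(\Omega_x)+O_\prec(\sigma/k)$$
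for almost every $x$, where $\mathcal F$ is deterministic and measurable and $\mathcal F_x(-\Omega)=-\mathcal F_x(\Omega)$. We use four rules.

- **(R1)** If $f$ is Lipschitz and $f\prec1/k$, then $f'\equiv0$.
- **(R2)** If $f\equiv0$ and $\phi$ has bounded supremum and variation on $[0,L]$, then $\phi f\equiv0$.
- **(R3)** If $|h(y)|\le Ce^{-|y|}$ and $\|f_1\|_\infty\|f_2\|_\infty\prec1/k$, then $f_1(h*f_2)\equiv\pm(h*f_1)f_2$, with $+$ for even $h$ and $-$ for odd $h$.
- **(R4)** If $f$ is antisymmetric and $f\prec k^{-a-1/2}$, then $f\equiv0$.

Rule (R1) is immediate, and (R2) is integration by parts. In (R3), Fubini's theorem bounds the difference of the integrals by $2\|f_1\|_\infty\|f_2\|_\infty\int|yh(y)|dy$.

For (R4), clip $\mathcal F$ at $\pm\Lambda$, where $\Lambda=(\log n)^C(k^{-a-1/2}+\sigma/k)$. For large $C$ this changes nothing outside an exceptional event. It suffices to treat the clipped function under a Poisson sample.

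Its mean is zero under a homogeneous Poisson process, by reflection. The total variation distance between two Poisson laws is at most the $L^2$ distance between the square roots of their intensities. Freezing $\lambda$ at $x$ therefore costs $O_\prec(\sigma\sqrt k)$ on the window. So the means contribute $\prec\Lambda\sqrt k\le\Lambda\sqrt L$ to the integral. The integrals over unit intervals split into $O(\ell)$ independent families, and Hoeffding's inequality bounds their centered partial sums by $O_\prec(\Lambda\sqrt L)$. This proves (R4).

We record why (R4) applies to the remainders below. By Lemma 2, deleting the kernel of (4) for $|w-x|>\ell/2$ changes $v$ by $O(e^{-\ell/4})$ on $[x-\ell/4,x+\ell/4]$. When the gaps are small, the truncated equation depends only on $\Omega_x$. It commutes with reflection, by (7) and uniqueness. On the reflection invariant set of windows where the smallness conditions fail, we set $\mathcal F_x=0$. All convolution kernels below decay exponentially and can also be truncated. Freezing $m_3$ inside a convolution costs $O_\prec(\sigma k^{-2})$.

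Parity can thus be read from the formulas. Reflection reverses the signs of $b$ and $v$ and preserves $\zeta$ and $\nu_p$. Each derivative, or convolution with an odd kernel, reverses parity.

**Step 3: case (E).** Linearizing (13) gives
$$v_1(w)=\int K\cdot\big(b^2(w+y)-m_3(w)\big)dy+2b(m_3-b^2)+O_\prec\big(k^{-1/2}\|v_1\|_\infty+k^{-9/2}\big).$$
By (7), the function $K+\frac12\zeta\Gamma'$ and its $y$-derivative are $\prec k^{-1}e^{-2|y|}$. By Lemma 1(b), the integral is therefore $\frac12\zeta\,(\Gamma'*b^2)+O_\prec(k^{-7/2})$, and $\Gamma'*b^2\prec k^{-5/2}$. Hence $v_1\prec k^{-3}$. Reinserting this bound and using Lemma 1(c),
$$v=2b+2b(m_3-b^2)+\frac1{2\lambda}(\chi*\nu_0)(\Gamma'*\nu_3)+O_\prec(k^{-7/2}).$$
The first two terms are $\equiv0$ by (3), (R1) and (R2). The remainder is antisymmetric because every other term is, so (R4) removes it. Since $\Gamma=\varphi_{1/2}*\Gamma_{1/2}$, rules (R3) and (R2) give
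$$v\equiv\frac1{2\lambda}(h_1*\nu_0)(h_2*\nu_3),\qquad h_1=\chi*\varphi_{1/2},\quad h_2=\Gamma_{1/2}'.\tag{15}$$

**Step 4: case (P).** Put $\theta=e^{-V}$ and $g=\frac12\Gamma*\theta$. By (13) and (14), $\theta/g=1+O_\prec(k^{-2})$, and $g^{(j)}/g\prec k^{-2}$ for each fixed $j\ge1$. In particular $g>0$ and $g(w)/g(x)\le Ce^{|w-x|/2}$.

Let $u=-g'/g$. Then $v\equiv u$ by (R1). Reflection reverses the sign of $u$ and preserves $\theta/g$. By (4) and (7),
$$-\theta'(w)=2\int_w^{R(w)}g=2bg+b^2g'+\tfrac13b^3g''+\tfrac1{12}b^4g'''+O\big(|b|^5\sup|g^{(4)}|\big),\tag{16}$$
where the supremum is over the cell of $w$.

Fix $x$, and put $m=m_3(x)$ and $\eta=b^2-m$. By (3) and Taylor's formula,
$$\theta'=(\eta g)'-2\eta g'-mg'+O\big(|b|^3\sup|g''|\big).\tag{17}$$
Convolve with $\frac12\Gamma^{(j-1)}$. Apply Lemma 1(b) to the first term, using the function $\Gamma^{(j)}(x-\cdot)g/g(x)$, and bound the others pointwise. This improves the derivative bounds to
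$$g^{(j)}/g\prec k^{-5/2}\qquad(j\ge1).$$
The errors in (16) and (17) are thus $\prec k^{-15/2}g$ and $\prec k^{-11/2}g$. Also $g^{(j+1)}/g=-u^{(j)}+O_\prec(k^{-5})$.

Let $\Xi(y)=\mathbf 1_{y>0}-\frac12\int_{-\infty}^y\Gamma$. This kernel is odd, it is $O(e^{-2|y|})$, and $\Xi*\theta'=\theta-g$. For $h=\Xi$ or $h=\frac12\Gamma^{(j)}$, equation (17) gives
$$\frac{h*\theta'}g(x)=(h'*\eta)(x)+m\,(h*u)(x)+O_\prec(k^{-5}).\tag{18}$$
To see this, note that the errors involving $\eta$ are its integrals against $h'(x-\cdot)(g/g(x)-1)$ and $h(x-\cdot)g'/g(x)$. Each is $O_\prec(k^{-5/2})$ times a test function, so Lemma 1(b) applies. The Dirac mass in $\Xi'$ contributes nothing to the first. The error in the term containing $m$ is $\prec k^{-7}$.

Put $u_0=-\frac12\Gamma'*b^2$. With $h=\frac12\Gamma^{(j)}$, formula (18) reads
$$u^{(j)}=u_0^{(j)}-\tfrac12m_3\,\Gamma^{(j)}*u+O_\prec(k^{-5}).$$
Substitute this into itself once, and use $m_3'=O(k^{-4})$. We obtain
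$$u=u_0-\tfrac12m_3\,\Gamma*u_0+u_1,\qquad u_1,u_1'\prec k^{-5},\qquad u''-u_0''\prec k^{-9/2}.\tag{19}$$
With $h=\Xi$, formula (18) gives
$$\theta/g+b^2=1+H+m_3\,\Xi*u+O_\prec(k^{-5}),\qquad H:=2b^2-\tfrac12\Gamma*b^2.\tag{20}$$

Now divide (16) by $g$, and use $\theta'/g=(\theta/g)'-(\theta/g)u$:
$$(\theta/g+b^2)u=(\theta/g-1)'+2b-\tfrac13b^3u'-\tfrac1{12}b^4u''+O_\prec(k^{-15/2}).$$
By (3), $-\frac13b^3u'=\frac1{12}(b^4u')'-\frac1{12}b^4u''$. Rules (R1) and (R4), together with (19), yield
$$(\theta/g+b^2)u\equiv-\tfrac16b^4u_0''=\tfrac1{12}b^4\,(\Gamma'''*b^2).\tag{21}$$
By (19), (20) and (R4), the left side is equivalent to
$$(1+m_3)u+m_3(\Xi*u)u+(H-m_3)\big(u_0-\tfrac12m_3\Gamma*u_0\big)+(H-m_3)u_1.$$
The last three terms are negligible:

- By (R3), $(\Xi*u)u$ is equivalent to its own negative. Rule (R2) handles the factor $m_3$.
- After moving convolutions by (R3), the next term is a combination of expressions $h*b^2$ and $b^2(h*b^2)$ with $h$ odd. The coefficients are polynomials in $m_3$. Each expression is again equivalent to its own negative.
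- The last term is equivalent to its convolution with $\varphi_1$, by (R3). That convolution is antisymmetric, and it is $\prec k^{-15/2}$ by (19) and Lemma 1(b). So (R4) applies.

Applying (R3) and (R2) to (21), we conclude that
$$v\equiv\frac{(h_1*\nu_5)(h_2*\nu_3)}{12(1+m_3)},\qquad h_1=\varphi_{1/2}'',\quad h_2=\Gamma_{1/2}'.\tag{22}$$

**Step 5: a limit theorem for Poisson samples.** Let $p=0$ in case (E) and $p=5$ in case (P). In both cases $h_1$ is even, $h_2$ is odd, and each has integral zero. Set
$$A_1=\lambda^{p-1/2}\,h_1*\nu_p,\qquad A_2=\lambda^{5/2}\,h_2*\nu_3,\qquad X_n(t)=L^{-1/2}\int_0^{Lt}A_1A_2\,dx.$$
Lemma 1(b) gives $A_1,A_2\prec1$. We claim that
$$X_n\Rightarrow sW,\qquad s^2=\det\operatorname{Cov}(Y_p,Y_3)\,\|h_1*h_2\|_{L^2}^2.\tag{23}$$

First take the Poisson process of intensity $\lambda$ on $\mathbb R$. Truncate the convolutions to $\Omega_x$ and clip their product at a power of $\log n$. Call the result $Z(x)$. Replacing $A_1A_2$ by $Z$ changes $X_n$ negligibly. As in (R4), $\mathbb EZ(x)\prec\sigma\sqrt k$, so the means contribute $o(1)$ to $X_n$.

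To compute covariances near $x$, freeze the intensity at $\lambda=\lambda(x)$ on $[x-3\ell,x+3\ell]$, at a cost $O_\prec(\sigma\sqrt k)$. Let $\tau_i/\lambda$, for $i\ne0$, be the successive independent spacings to the right and left of $x$. The number of points in $[x,x+y]$ is $\lambda y+O_\prec(\sqrt k)$. The partial sum bound in the proof of Lemma 1 therefore gives
$$\lambda^p\big(\nu_p([x,x+y])-m_py\big)=\sum_{1\le i\le\lambda y}Y_p(\tau_i)+O_\prec(k^{1/4}),\qquad0\le y\le3\ell.$$
The same holds on the left, and for $\nu_3$. Integrating by parts, for $|y|\le2\ell$,
$$A_1(x+y)=\lambda^{-1/2}\sum_{i\ne0}h_1(y-i/\lambda)Y_p(\tau_i)+O_\prec(k^{-1/4}),$$
and similarly for $A_2$, with $h_2$ and $Y_3$. These sums have bounded moments of every fixed order, so exceptional events do not affect the expectations below.

Put $R_{ij}(y)=\int h_i(z)h_j(z+y)\,dz$, and note that $R_{12}(0)=0$. Expand the product of four sums. Terms with all four indices equal contribute $O(1/k)$, and the pairings give
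$$\mathbb EZ(x)Z(x+y)=\mathbb EY_p^2\,\mathbb EY_3^2\,R_{11}(y)R_{22}(y)+(\mathbb EY_pY_3)^2R_{12}(y)R_{21}(y)+O_\prec(k^{-1/4}).$$
By parity, $R_{12}=-R_{21}=h_1*h_2$. By Plancherel's theorem, $\int R_{11}R_{22}=\|h_1*h_2\|_{L^2}^2$. The covariance vanishes for $|y|>2\ell$. Hence its integral over $y$ tends to $s^2$, uniformly in $x$.

Cut $[0,L]$ into blocks of length $L^{1/3}$ separated by intervals of length $3\ell$. The block integrals are independent, are $\prec L^{1/3}$ deterministically, and have variance $(s^2+o(1))L^{1/3}$. The integrals over the separators are independent with total variance $\prec L^{2/3}$, so Kolmogorov's inequality makes them negligible. The invariance principle proves (23) in the Poisson case.

**Step 6: fixed sample size.** Let $0<x_1^\circ<x_2^\circ<\cdots$ be the Poisson points, and $A_i^\circ$ their fields. Put $P(x)=\int_0^x\lambda$ and
$$\Theta(x)=P^{-1}\big(nP(x)/P(x_{n+1}^\circ)\big).$$
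Then $\Theta(x_1^\circ),\dots,\Theta(x_n^\circ)$ has the law of our ordered sample. On $[0,2L]$,
$$\Theta(x)-x\prec Ln^{-1/2},\qquad\Theta'-1\prec n^{-1/2},\qquad\Theta''\prec\sigma n^{-1/2}.$$

Let $x\in[2\ell,x_{n+1}^\circ-2\ell]$. Replacing $\Theta$ by its tangent map at $x$ changes nearby positions, and relative gap lengths, by $O_\prec(\sigma n^{-1/2})$. This changes $A_i$ by $O_\prec(\sqrt k\,\sigma n^{-1/2})$. An affine map of slope $\mu$ acts on $h*\nu_p$ by replacing $h$ with $\mu^ph(\mu\,\cdot)$. The difference of these kernels has integral zero and is $O_\prec(n^{-1/2})$ times a test function. So Lemma 1(b) gives
$$A_i(\Theta(x))=A_i^\circ(x)+O_\prec(n^{-1/2}).$$
The two versions of $X_n$ therefore differ uniformly by
$$O_\prec\big(L^{-1/2}(1+Ln^{-1/2})\big)=O_\prec(k^{-1/2}).$$
This proves (23) for our sample.

**Step 7: conclusion.** By (15) and (22),
$$F_n(t)=k^{-a}\sqrt L\int_0^t\phi_n\,\rho^{-a}\,dX_n+O_\prec\big(k^{-1}+k^{-1/2}\beta_n\big).$$
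Here $\phi_n=\frac12$ in case (E), and $\phi_n\to\frac1{12}$ in $C^1[0,1]$ in case (P). Integration by parts lets us pass to the limit in the integral. By (5), the determinants in (23) are $5/2$ and $2439/4$. Multiplying them by $1/4$ and $1/144$ gives $5/8$ and $271/64$. Finally, $h_1*h_2$ equals $\chi*\Gamma'$ in case (E) and $\Gamma'''$ in case (P), and $\beta_n=c_*k^{-a}\sqrt L$. Both assertions follow. ∎

#### Proof of Theorem 1

The measures $\pi_n$ and $\tilde\pi_n$ differ by a smoothing at scale $O(\sigma)$, and $F\mapsto\Pi[F]$ is continuous. Theorems 2 and 3 thus give the limits in parts 1 and 2. If $\Pi[\beta B]$ were uniform, (1) would make $e^{-\beta B}$ continuously differentiable. This has probability zero.

For part 3, consider $B(t)-B(t+l)$ for $(t,l)\in\mathbb T\times[0,1]$. Almost surely $B$ has both positive and negative increments on proper arcs. An arc with a negative increment gives a larger value than $l=0$. The complement of an arc with a positive increment gives a larger value than $l=1$. So the maximum is attained only with $0<l<1$. Distinct arcs of this kind have a symmetric difference of positive length, so the difference of their values has positive variance. By [10] the maximizing arc is unique, and hence so is $t^*$.

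Let $t_n^*$ be the first maximizer in $[0,1)$ of the density of $\Pi[F_n]$. By Skorokhod's representation, we may compute the law of $(\Pi[F_n],t_n^*)$ on a space where $F_n/\beta_n\to B$ uniformly, almost surely. There Laplace's method gives
$$\beta_n^{-1}\log\frac{d\Pi[F_n]}{dt}\to M-\max M\quad\text{uniformly on }\mathbb T.$$
Hence $t_n^*\to t^*$, and
$$\limsup_n\ \beta_n^{-1}\log\Pi[F_n]\{t:\operatorname{dist}(t,t_n^*)>r_0/2\}<0.$$
On the original space, with probability tending to one, each Gaussian in $\tilde\pi_n$ puts at least half its mass within $r_0/2$ of its center. Together with Theorem 2, this gives
$$\pi_n\{\operatorname{dist}(\cdot,t_n^*)>r_0\}\le4\,\Pi[F_n]\{\operatorname{dist}(\cdot,t_n^*)>r_0/2\}$$
with probability tending to one. Both claims of part 3 follow. ∎
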